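# "I insist, you choose": Optimal menus for joint human-algorithm decision making in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm shows $k$ of $N$ arms to a human, who pulls the one with the highest upper confidence bound under her own exploration coefficient $\alpha$. Donahue, Gollapudi and Kollias bounded the regret of one such system by a multiple of $\sqrt{NT\ln T}$ when $\alpha>1$, and asked whether a different algorithm could do better. We determine the best possible regret. For all $2\le k\le N\le T$ and all $\alpha\ge0$, the minimax regret is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{NT}+\alpha\sqrt{kT\ln T}+\frac{T^{1-2\alpha^2}}{1+\alpha^2\ln T}\Big\}.$$

Thus the cost of the human's exploration scales with the number of arms shown, rather than the total number of arms. Our algorithm knows neither $\alpha$ nor $T$, and the original algorithm provably fails to attain this rate. Given $T$, a variant keeps this guarantee and also attains the optimal coefficient of $\ln T$ on Bernoulli instances, for every unknown $\alpha>1$.

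## 1 Introduction

We begin with an example.

> Every day, Bea's lunch app lists three of the hundreds of restaurants near her office, and she goes to one of them. Bea is curious, and gives the benefit of the doubt to places she has rarely visited. If the app keeps rotating its list, her curiosity is spent on every restaurant in town. If it keeps two entries fixed, she will eventually tire of them. But she may also keep turning down the third entry, and the app cannot tell whether this is curiosity or good judgment. What should the app list?

Donahue, Gollapudi & Kollias (2022) modeled such situations as a multi-armed bandit in which the algorithm picks a menu and the human chooses from it. Their algorithm, which we call *top-$k$ UCB*, shows the $k$ arms with the largest upper confidence bounds under a coefficient $\alpha_a$. The human uses a coefficient $\alpha_h$. For $\alpha_a,\alpha_h>1$, their main theorem bounds regret by

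$$\sqrt{NT\ln T}\,\big(1+4\max(\alpha_h^2,\alpha_a^2)\big)+16N.$$

To our knowledge, this is still the best guarantee for the model. For $\alpha_h>1$ we improve it to $O(\sqrt{NT}+\alpha_h\sqrt{kT\ln T})$ and show that no algorithm does better. This requires a new algorithm: for $k<N$ and large $T$, the worst case of top-$k$ UCB is larger by a factor of order at least $\min\{\sqrt{N/k},\,\alpha_h\sqrt{\ln T}\}$. We also settle the whole range $0\le\alpha_h\le1$.

Section 2 reviews earlier work and the ideas we borrow. Section 3 sets out the model and two algorithms. Section 4 proves the minimax rate and then finds the optimal regret on individual instances. Section 5 evaluates the results on examples, and Section 6 lists open questions.

## 2 Related work

### Multi-armed bandits

The case $k=1$ is the classical problem, with minimax regret $\Theta(\sqrt{NT})$ (Auer et al., 2002; Audibert & Bubeck, 2009) and the instance-dependent lower bound of Lai & Robbins (1985).

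The case $k=N$ is UCB acting alone. Kalvit & Zeevi (2021) show that the factor $\sqrt{\ln T}$ in its worst-case regret is real. Salomon, Audibert & El Alaoui (2011) show that with too little exploration its regret has exponent $1-2\alpha^2$, up to an arbitrarily small error in the exponent. We use their two types of hard instance, and sharpen the latter estimate to constant factors. Banihashem et al. (2023) study agents whose scores lie anywhere in a confidence interval, and our general model of the human follows theirs. None of these papers involves menus.

We use Tsallis-INF (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021) and the KL-UCB index (Garivier & Cappé, 2011) as components. Offering a random arm from the previous epoch as a reference comes from the Doubler algorithm for dueling bandits (Ailon, Karnin & Joachims, 2014). Switching irreversibly to a robust algorithm follows Bubeck & Slivkins (2012). Our boundary-crossing estimates use the method of mixtures (Robbins, 1970).

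### Human-algorithm collaboration

The closest work is Donahue et al. (2022), whose model we adopt. The same authors (2023) study a one-shot version with noisy rankings. Bengs & Hüllermeier (2020) design menus for a user with fixed preferences, and observe that weak arms can serve as decoys. Our human's preferences change with every pull.

Other papers study users who learn, but give the algorithm different powers. It may overrule the user (Chan et al., 2019), pay her (Liu & Ratliff, 2024), or make single recommendations that she can reject (Yao et al., 2022).

## 3 Model and assumptions

### 3.1 Model

There are $N$ arms with independent i.i.d. rewards in $[0,1]$, the scale implicit in the analysis of Donahue et al. (2022). For the analysis we label the means $\mu_0\ge\dots\ge\mu_{N-1}$ and set $\Delta_i=\mu_0-\mu_i$. Neither party knows this order.

In round $t$ the algorithm shows a menu $S_t$ of exactly $k$ arms. The human pulls some $I_t\in S_t$, and both see the reward. Regret is $R_T=\mathbb E\sum_{t=1}^T\Delta_{I_t}$. Throughout, $2\le k\le N\le T$.

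Let $\bar X_{i,n}$ be the average of the first $n$ rewards of arm $i$. Let $n_{i,t}$ count its pulls before round $t$, and set $\hat\mu_{i,t}=\bar X_{i,n_{i,t}}$. We write $\mathrm{kl}$ for Bernoulli relative entropy. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.2 Algorithm and human behavior

We write $\alpha$ for $\alpha_h$. The *$\alpha$-human* pulls an arm of $S_t$ that maximizes the score

$$U_{i,t}=\hat\mu_{i,t}+\alpha\sqrt{\ln t/n_{i,t}}.$$

Unpulled arms have infinite score. Ties are broken by any fixed rule based on the observed history.

Our worst-case upper bounds allow more. For $0\le a\le b$, an *$(a,b)$-human* may use a different coefficient in $[a,b]$ for every arm and round. These coefficients may depend on the history, the current menu and private randomness.

Both of our algorithms spend the first $N$ rounds showing menus that contain an unpulled arm, so every arm is pulled once. Unspecified choices are made in a fixed order.

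**Algorithm ANCHOR.** Run epochs $r=0,1,\dots$ with $m_r=2^rN$. Each epoch has an *anchor* arm $c_r$, where $c_0$ is arbitrary. Fix a set $D_r$ of $k$ arms containing $c_r$, start a fresh copy of Tsallis-INF on all $N$ arms, and perform the following step $m_r$ times.

1. Get a proposal $J$ from Tsallis-INF. Form a menu inside $D_r\cup\{J\}$ that contains both $J$ and $c_r$.
2. Show the menu. If $I_t\ne J$ and $n_{I_t,t}<m_r/k$, call the round *discarded* and show the menu again.
3. The first round that is not discarded is *reported* and ends the step. As the gain of $J$, give Tsallis-INF the observed reward if $I_t=J$, and $\hat\mu_{I_t,t}$ otherwise.

The next anchor is the arm pulled in a uniformly random reported round of the epoch.

In words, ANCHOR insists on its proposal until the human either accepts it or prefers an arm she knows well. In the second case, her choice is accepted as a substitute. The anchor keeps insisting cheap.

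**Algorithm PROBE.** This algorithm knows $T$. Put $f_t=\min\{2\ln t,\ln T\}$ and

$$Q_{i,t}=\max\{x\in[\hat\mu_{i,t},1]:\ n_{i,t}\,\mathrm{kl}(\hat\mu_{i,t},x)\le f_t\}.$$

1. Keep a set $D$ of $k-1$ *decoys*, initially arbitrary. Show $D$ together with an arm that maximizes $Q_{i,t}$ outside $D$.
2. At the start of round $t_1=N+\lceil\sqrt{\ln T}\rceil$, compute from the current data
$$\hat\mu_*=\max_i\hat\mu_i,\quad \hat\Delta_i=\hat\mu_*-\hat\mu_i,\quad \hat\alpha^2=\max_i\frac{n_i\hat\Delta_i^2}{\ln t_1},\quad \hat w_i=\frac{\hat\alpha^2}{\hat\Delta_i}-\frac{\hat\Delta_i}{\mathrm{kl}(\hat\mu_i,\hat\mu_*)},$$
with $\hat w_i=\infty$ if $\hat\Delta_i=0$. Replace $D$ permanently by $k-1$ arms with the smallest $\hat w_i$.
3. Say that a round $t>N$ *confirms* arm $i$ if $I_t=i$ and $Q_{i,t}=\max_jQ_{j,t}$. Hand over to ANCHOR once, for every arm, more than $N+\sqrt{T\ln T}$ rounds have failed to confirm it.

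## 4 Theoretical analysis

Define

$$\Phi(a,b)=\min\Big\{T,\ \sqrt{NT}+b\sqrt{kT\ln T}+\frac{T^{1-2a^2}}{1+a^2\ln T}\Big\}.$$

The three summands are the costs of learning, of the human's curiosity, and of the risk that she gives up on the best arm. We first show that all three are unavoidable, and that top-$k$ UCB pays for curiosity on all $N$ arms. Lemmas 1–4 are proved in the Appendix.

**Lemma 1.** *Against the $\alpha$-human, every algorithm has $R_T\gtrsim\Phi(\alpha,\alpha)$ on some instance, even if it knows $\alpha$ and $T$.*

**Lemma 2.** *Let $k<N$, $T\ge4$ and $\alpha_a,\alpha>0$. On some instance, top-$k$ UCB has $R_T\ge\frac1{32}\min\{T,\max(\alpha_a,\alpha)\sqrt{NT\ln T}\}$.*

For the upper bounds we must control sampling error without losing logarithmic factors. For $t>N$, let $e_t=(\hat\mu_{I_t,t}-\mu_{I_t})_+$. Also let

$$Q^-(f)=\inf_{n\ge1}\max\{x\in[\bar X_{0,n},1]: n\,\mathrm{kl}(\bar X_{0,n},x)\le f\},$$

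so that $Q_{0,t}\ge Q^-(f_t)$.

**Lemma 3.**

*(a) For any random set $A$ of at most $m$ rounds after round $N$, $\ \mathbb E\sum_{t\in A}e_t\le\sqrt{2Nm}$.*

*(b) For any random $v_i\ge0$ with sum $m$ and random integers $\nu_i\ge\max(v_i,1)$, $\ \mathbb E\sum_iv_i(\mu_i-\bar X_{i,\nu_i})_+\le\sqrt{Nm/2}$.*

*(c) For $f,\epsilon>0$, $\ \mathbb P(Q^-(f)<\mu_0-\epsilon)\le e^{-f}/(2\epsilon^2)$.*

The next lemma measures how far a score can ever fall below the true mean. Taking the outer supremum over all distributions on $[0,1]$, define the nonincreasing function

$$\zeta(\ell)=\sup\ \mathbb E\sup_{n\ge1}\big(\mu-\bar X_n-\sqrt{\ell/n}\big)_+.$$

**Lemma 4.** *For all $\ell\ge0$, $\ \zeta(\ell)\lesssim e^{-2\ell}/(1+\ell)$.*

We also use Theorem 1 of Zimmert & Seldin (2021). Suppose an adversary chooses gain vectors $g_s\in[0,1]^N$ based on the past proposals and its own randomness. Then the proposals $J_s$ of Tsallis-INF with importance-weighted estimates satisfy, for every fixed arm $i$,

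$$\mathbb E\sum_{s=1}^m(g_{s,i}-g_{s,J_s})\le4\sqrt{Nm}+1\le5\sqrt{Nm}.\tag{1}$$

We can now prove the main result.

**Theorem 1.** *Against every $(a,b)$-human, ANCHOR has $R_T\lesssim\Phi(a,b)$. Consequently, the minimax regret against the $\alpha$-human is $\Phi(\alpha,\alpha)$ up to absolute constants.*

*The upper bound also holds for the regret after round $\tau$ if the epochs begin after a stopping time $\tau\in[N,T]$.*

*Proof.* The first $N$ rounds cost at most $N\le\sqrt{NT}$, and Lemma 1 gives the lower bound. So it suffices to prove the last statement.

Every discarded round pulls an arm of $D_r$ whose count lies in $[1,m_r/k)$. Hence epoch $r$ has at most $m_r$ discarded rounds, and its rounds satisfy $m_r<t<\tau+4m_r$. Only epochs with $m_r<T$ matter. We run each of them to completion, which can only add regret, and they all end by round $5T$.

Put $L=\ln(5T)$, $\ell_r=a^2\ln m_r$, $\zeta_r=\zeta(\ell_r)$ and

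$$z_{i,t}=\big(\mu_i-\hat\mu_{i,t}-a\sqrt{\ln t/n_{i,t}}\big)_+.$$

The human's choice implies

$$\hat\mu_{I_t,t}\ge\mu_i-z_{i,t}-b\sqrt{L/n_{I_t,t}}\qquad\text{for all }i\in S_t.\tag{2}$$

Let $F_r$ and $G_r$ be the expected regret of the reported and discarded rounds of epoch $r$. Write $m=m_r$.

*Reported rounds.* At the start of step $s$, imagine simulating the step once for each possible proposal $j$, and let $g_{s,j}$ be the gain that would be reported. The process then continues along the branch of the actual proposal. This leaves its law unchanged and defines an adversary to which (1) applies.

Consider the branch $j=0$, and let $t(s)$ be the first round of the step. Arm 0 is not pulled before the last round of the step, so $z_{0,t}\le z_{0,t(s)}$ throughout. If the step ends with a pull of arm 0, the gain has conditional mean $\mu_0$. Otherwise it ends with an arm whose count is at least $m/k$, and (2) applies with $i=0$. Combining the two cases,

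$$\mathbb E\,g_{s,0}\ge\mu_0-\mathbb E\,z_{0,t(s)}-b\sqrt{kL/m}\ge\mu_0-\zeta_r-b\sqrt{kL/m}.$$

The gain actually reported in round $t$ has conditional mean at most $\mu_{I_t}+e_t$. So (1) and Lemma 3(a) give

$$F_r\le7\sqrt{Nm}+b\sqrt{kmL}+m\zeta_r.\tag{3}$$

*Discarded rounds.* Clearly $G_0\le N$. Let $r\ge1$ and $c=c_r$. The anchor is in every menu, so (2) gives

$$\Delta_{I_t}\le\Delta_c+z_{c,t}+e_t+b\sqrt{L/n_{I_t,t}}.\tag{4}$$

We sum the four terms over the discarded rounds.

First, the choice of anchor gives $\mathbb E\Delta_c=F_{r-1}/m_{r-1}$. This term contributes at most $2F_{r-1}$.

For the second term, suppose $c$ starts the epoch with $n$ pulls, and let $d=(\mu_c-\bar X_{c,n})_+$. Apply Lemma 3(b), with $v_i$ the number of reported pulls of $i$ in epoch $r-1$ and $\nu_i$ its total count at the end of that epoch. This gives $\mathbb Ed\le\sqrt{N/(2m_{r-1})}=\sqrt{N/m}$.

Let $Y_j$ be the sum of $\mu_c-X$ over the next $j$ rewards $X$ of arm $c$. After $j$ further pulls,

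$$z_{c,t}\le d+\frac{\big(Y_j-\sqrt{\ell_r(n+j)}\big)_+}{n+j}\le d+\sup_{h\ge1}\Big(\frac{Y_h}h-\sqrt{\ell_r/h}\Big)_+.$$

Given the history and $c$, these rewards are i.i.d., so the supremum has mean at most $\zeta_r$. The second term therefore contributes at most $\sqrt{Nm}+m\zeta_r$.

The third term contributes at most $\sqrt{2Nm}$ by Lemma 3(a). The fourth involves only the $k$ arms of $D_r$, and contributes at most $kb\sum_{1\le n<m/k}\sqrt{L/n}\le2b\sqrt{kmL}$. Hence

$$G_r\le2F_{r-1}+3\sqrt{Nm}+2b\sqrt{kmL}+m\zeta_r.\tag{5}$$

*Summing over epochs.* We have $\sum_{m_r<T}\sqrt{m_r}\le3.42\sqrt T$ and $m_r\zeta_r\le2\sum_{m_r/2<t\le m_r}\zeta(a^2\ln t)$. By (3) and (5),

$$\sum_r(F_r+G_r)\le N+\sum_r\big(24\sqrt{Nm_r}+5b\sqrt{km_rL}+4m_r\zeta_r\big)\le84\sqrt{NT}+18b\sqrt{kTL}+8\sum_{t\le T}\zeta(a^2\ln t).$$

By Lemma 4, the last sum is at most a constant times $\sum_{t\le T}t^{-2a^2}/(1+a^2\ln t)$. For $a>1/2$ this is at most $2\sqrt T$. For $a\le1/2$, splitting at $t=\sqrt T$ bounds it by $\sqrt T+4T^{1-2a^2}/(1+a^2\ln T)$. Finally, regret never exceeds $T$. $\square$

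For $\alpha\ge1/2$, Theorem 1 shows that the human can be offered up to about $N/(\alpha^2\ln T)$ arms while the system keeps the $O(\sqrt{NT})$ regret of an algorithm with full control.

We turn to individual instances. Call a Bernoulli instance *regular* if $1>\mu_0>\mu_1$. For $i\ge1$ define

$$K_i=\mathrm{kl}(\mu_i,\mu_0),\qquad w_i=\frac{\alpha^2}{\Delta_i}-\frac{\Delta_i}{K_i},$$

and let

$$C_k=\sum_{i\ge1}\frac{\Delta_i}{K_i}+\min_{\substack{D\subseteq\{1,\dots,N-1\}\\|D|=k-1}}\ \sum_{j\in D}w_j.$$

This is the Lai–Robbins constant plus a surcharge for each of the $k-1$ cheapest decoys.

**Theorem 2.** *Against every $(a,b)$-human, PROBE has $R_T\lesssim\Phi(a,b)$. Against the $\alpha$-human with any $\alpha>1$, it has $\limsup_{T\to\infty}R_T/\ln T\le C_k$ on every regular instance.*

*Proof.* Call the rounds before any hand-over *probing* rounds. Pinsker's inequality gives

$$Q_{i,t}\le\hat\mu_{i,t}+\sqrt{f_t/(2n_{i,t})}.\tag{6}$$

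*Worst case.* There is an arm $i$ that is confirmed in all but at most $N+\sqrt{T\ln T}+1$ probing rounds. In a round that confirms it, $Q_{i,t}\ge Q_{0,t}$, so

$$\Delta_i\le(\mu_0-Q^-(f_t))_++e_t+\sqrt{\ln T/(2n_{i,t})}.$$

Integrating Lemma 3(c) bounds the mean of the first term by $\sqrt2e^{-f_t/2}\le\sqrt2(t^{-1}+T^{-1/2})$. The second terms have expected sum at most $\sqrt{2NT}$. The third terms sum to at most $\sqrt{2T\ln T}$. So probing costs $\lesssim\sqrt{NT}+\sqrt{T\ln T}$.

This is $\lesssim\Phi(a,b)$: use the second summand of $\Phi$ if $b\ge1/4$, and otherwise the third, which is then at least $T^{7/8}/(1+\ln T)$. Theorem 1 covers the remaining rounds.

*A first bound on the counts.* Now fix $\alpha>1$, a regular instance and $0<\epsilon<\Delta_1/2$. Constants in $O(\cdot)$ may depend on these. By (6),

$$U_{i,t}\ge Q_{i,t}+(\alpha-1)\sqrt{\ln t/n_{i,t}}.\tag{7}$$

The menu contains a maximizer of $Q_{\cdot,t}$, so in every probing round $t>N$,

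$$U_{I_t,t}\ge\max_iQ_{i,t}.\tag{8}$$

Call such a round *bad* if $Q^-(f_t)<\mu_0-\epsilon$ or $|\hat\mu_{I_t,t}-\mu_{I_t}|>\epsilon$. The number of bad rounds is at most

$$B=\#\{N<t\le T:Q^-(f_t)<\mu_0-\epsilon\}+\#\{(i,n):|\bar X_{i,n}-\mu_i|>\epsilon\}.$$

Since $e^{-f_t}\le t^{-2}+T^{-1}$, Lemma 3(c) and Hoeffding's inequality give $\mathbb EB=O(1)$. Since $f_t=\ln T$ for all $t\ge\sqrt T$, they also give $B\le(N+1)\sqrt T$ with probability $1-O(1/T)$.

By (8), a pull of $i\ne0$ in a round that is not bad requires

$$n_{i,t}\le\alpha^2\ln t/(\Delta_i-2\epsilon)^2.\tag{9}$$

So the number $V$ of suboptimal pulls during probing is at most $B+O(\ln T)$.

*Hand-over is rare.* Suppose a probing round $t>N$ pulls arm 0 without confirming it. Then some $i\in S_t$ has $Q_{i,t}>Q_{0,t}\ge\hat\mu_{0,t}$. Combining $U_{0,t}\ge U_{i,t}$ with (7) gives $n_{0,t}\le\kappa n_{i,t}\le\kappa V$, where $\kappa=\alpha^2/(\alpha-1)^2$.

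Thus at most $N+(1+\kappa)V$ probing rounds fail to confirm arm 0. This is $O(\sqrt T)$ with probability $1-O(1/T)$. A hand-over therefore has probability $O(1/T)$ and contributes $O(1)$ to regret.

*The decoys are chosen correctly.* For large $T$, the rounds before $t_1$ coincide with those of an infinite run that uses $f_t=2\ln t$, keeps the initial decoys and never hands over. This run does not depend on $T$. Almost surely it has finitely many bad rounds for every $\epsilon$. So (9) gives

$$n_{i,t}\le(\alpha^2/\Delta_i^2+o(1))\ln t\qquad(i\ne0).$$

For large $t$, arm 0 is therefore pulled in some round $s\in[t/2,t)$, and $U_{0,s}=\mu_0+o(1)$. By (8), every $Q_{i,s}$ is at most $\mu_0+o(1)$. Since $\mu_0<1$ and $f_s\to\infty$, every $n_{i,s}$ tends to infinity, and all empirical means converge.

The menu in round $s$ contains some $j\ne0$, and $U_{j,s}\le U_{0,s}$ forces $n_{j,t}\ge(\alpha^2/\Delta_j^2-o(1))\ln t$. Hence $\hat\alpha^2\to\alpha^2$. It follows that $\hat w_i\to w_i$ for $i\ne0$, while eventually $\hat w_0=\infty$. So with probability $1-o(1)$, the final set $D$ attains the minimum in $C_k$. Because $V\le B+O(\ln T)$, the complementary event contributes $o(\ln T)$.

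*Final count.* Suppose $D$ attains the minimum, so that $0\notin D$. From round $t_1$ on, an arm $i\notin D\cup\{0\}$ is shown only if $Q_{i,t}\ge Q_{0,t}$. If it is pulled in a round that is not bad, then $n_{i,t}\,\mathrm{kl}(\mu_i+\epsilon,\mu_0-\epsilon)\le\ln T$. Using (9) for the decoys, probing costs at most

$$t_1+B+\Big(\sum_{j\in D}\frac{\alpha^2\Delta_j}{(\Delta_j-2\epsilon)^2}+\sum_{i\notin D\cup\{0\}}\frac{\Delta_i}{\mathrm{kl}(\mu_i+\epsilon,\mu_0-\epsilon)}\Big)\ln T.$$

Take expectations, divide by $\ln T$, and let $T\to\infty$ and then $\epsilon\to0$. $\square$

The constant $C_k$ cannot be lowered. Call an algorithm, which may know $T$ and $\alpha$, *consistent* if $R_T=o(T^p)$ for every $p>0$ on every Bernoulli instance.

**Lemma 5.** *Against the $\alpha$-human with $\alpha>1$, every consistent algorithm has $\liminf_{T\to\infty}R_T/\ln T\ge C_k$ on every regular instance. Consistency on regular instances suffices.*

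*Proof.* Fix a small $\epsilon>0$. We first repeat the argument of Lai & Robbins (1985). For $i\ne0$, let $A$ be the event $n_{i,T+1}<(1-\epsilon)\ln T/K_i$. Let $\mathbb P'$ be the law obtained by raising $\mu_i$ to some $\mu'\in(\mu_0,1)$ with $\mathrm{kl}(\mu_i,\mu')\le(1+\epsilon)K_i$. Consistency gives $\mathbb P'(A)\le T^{-1+o(1)}$.

By the strong law, with probability $1-o(1)$ the log-likelihood ratio of the first $n$ rewards of arm $i$ is at most $(1-\epsilon^2/2)\ln T$ for all $n\le(1-\epsilon)\ln T/K_i$. Hence $\mathbb P(A)\le T^{1-\epsilon^2/2}\,\mathbb P'(A)+o(1)\to0$.

Next, with probability $1-o(1)$, arm 0 is pulled more than $T/2$ times and has score at most $\mu_0+\epsilon$ at its last pull. The other $k-1$ arms in that menu have scores no larger. Their counts are therefore at least $\alpha^2\ln(T/2)/(1+\epsilon)^2$. So with probability $1-o(1)$, their empirical means are within $\epsilon$ of the truth. Each such arm $j$ then has at least $\alpha^2\ln(T/2)/(\Delta_j+2\epsilon)^2$ pulls.

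Use this bound for those $k-1$ arms and the first bound for the other suboptimal arms. Then let $\epsilon\to0$. $\square$

## 5 Worked examples

The table evaluates $C_k$ for five Bernoulli arms with $\mu_0=0.5$ and $\alpha=2$. The entries come from the formula, not from simulation. The first two rows borrow their means from the Gaussian experiments of Donahue et al. (2022). The column $k=1$ is the Lai–Robbins constant.

| Suboptimal means | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 0.45, 0.45, 0.45, 0.45 | 40 | 110 | 180 | 250 | 320 |
| 0.1, 0.1, 0.1, 0.1 | 4 | 13 | 22 | 31 | 40 |
| 0.45, 0.45, 0.1, 0.1 | 22 | 31 | 40 | 110 | 180 |

### 5.1 Effect of the menu size

In the first row, each extra arm shown costs about $70\ln T$. By contrast, top-$k$ UCB with $\alpha_a>1$ pays at least $(320-o(1))\ln T$ for every $k\ge2$.

To see this, note that its regret is $o(T)$, so the second half of the proof of Lemma 5 applies. At the last pull of arm 0, each other arm shown has at least $(\alpha^2/\Delta_1^2-o(1))\ln T$ pulls. Every omitted arm has the same mean as these and no larger an $\alpha_a$-index, so the same count bound holds for it. At $k=2$, PROBE therefore reduces asymptotic regret by a factor of at least 2.9.

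### 5.2 Effect of the reward distribution

In the third row, the two poor arms are the cheap decoys, because the human loses interest in them quickly. The cost jumps at $k=4$, when a nearly optimal arm must also be kept on the menu.

## 6 Conclusion and future directions

We have determined the minimax regret of the joint system for every menu size and exploration coefficient. For $\alpha>1$, we have also determined its optimal asymptotic regret on regular Bernoulli instances. A single algorithm attains both without knowing the coefficient.

Several questions remain. Our worst-case constants are large and have not been optimized. Theorem 2 uses the horizon, and its asymptotic part does not cover $\alpha\le1$. Our menus contain decoys by design, so it is natural to ask what is lost if every arm shown must be plausibly optimal. Finally, the case of a human with private reward data, raised by Donahue et al. (2022), is not addressed here.

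## References

N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.

V. Bengs and E. Hüllermeier. Preselection bandits. *ICML*, 2020.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

L. Chan, D. Hadfield-Menell, S. Srinivasa, and A. Dragan. The assistive multi-armed bandit. *HRI*, 2019.

K. Donahue, S. Gollapudi, and K. Kollias. "I pick you choose": Joint human-algorithm decision making in multi-armed bandits. *NeurIPS Workshop on Human in the Loop Learning*, 2022.

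K. Donahue, S. Gollapudi, and K. Kollias. When are two lists better than one?: Benefits and harms in joint decision-making. arXiv:2308.11721, 2023.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Liu and L. Ratliff. Principal-agent bandit games with self-interested and exploratory learning agents. arXiv:2412.16318, 2024.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5), 1970.

A. Salomon, J.-Y. Audibert, and I. El Alaoui. Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827, 2011.

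F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. Learning the optimal recommendation from explorative users. *AAAI*, 2022.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## A Supplementary proofs

### Proof of Lemma 1

It suffices to prove a lower bound for each summand of $\Phi(\alpha,\alpha)$, capped at $T$.

*First summand.* Together, the algorithm and the human form an ordinary bandit policy. For $T\ge N$, every such policy has regret at least $\sqrt{NT}/20$ on some Bernoulli instance (Auer et al., 2002, Theorem 5.1 and its proof). This also proves the whole lemma when $T$ is below any absolute constant, so we may assume $T$ is large.

*Second summand.* We do the calculation in a form that Lemma 2 can reuse. Let $\gamma>0$, $p\ge2$ and $T\ge4$. Let arm 0 always pay $\Delta=\min\{1,\gamma\sqrt{p\ln T/T}\}$, and let all other arms pay 0.

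If arm 0 is pulled at most $T/2$ times, regret is at least $\Delta T/2$. Otherwise let $t$ be the round of its last pull, so that $n_{0,t}\ge T/4$ and $\ln t\ge\frac12\ln T$. Any arm $j\ne0$ whose UCB index with coefficient $\gamma$ is at most that of arm 0 satisfies

$$\frac1{\sqrt{n_{j,t}}}\le\frac{\Delta}{\gamma\sqrt{\ln t}}+\frac2{\sqrt T}\le2\sqrt{\frac{2p}T},\qquad\text{so}\qquad n_{j,t}\ge\frac T{8p}.\tag{10}$$

For $\alpha>0$, take $\gamma=\alpha$ and $p=k$. Then (10) applies to the other $k-1$ arms in $S_t$. Regret is at least $\Delta T/16=\frac1{16}\min\{T,\alpha\sqrt{kT\ln T}\}$.

*Third summand.* Put $\ell=\alpha^2\ln T$, so the summand is $Te^{-2\ell}/(1+\ell)$. If $\alpha>1/2$, it is at most $\sqrt T$ and we are done. Otherwise set

$$q=\lceil\ell\rceil+150,\qquad M=36q^2,\qquad\Delta=q^{-3/2}.$$

Since $T$ is large, $M\le T/2$. Let arm 0 be Bernoulli$(1/2)$, and let every other arm always pay $1/2-\Delta$. Define

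$$Y_n=n(\tfrac12-\bar X_{0,n}),\qquad\sigma=\min\{n\ge q^2:Y_n\ge\sqrt{qn}\},\qquad E=\{q^2<\sigma\le M\}.$$

On $E$, once arm 0 has $\sigma$ pulls, its score in any round $t\le T$ is at most

$$\frac12-\frac{\sqrt q-\sqrt\ell}{\sqrt\sigma}\le\frac12-\frac{150}{2\sqrt q\cdot6q}<\frac12-\Delta.$$

Every menu contains another arm, so arm 0 is never pulled again. Hence $R_T\ge\Delta\,\mathbb P(E)\,T/2$.

To bound $\mathbb P(E)$, let $u=1/(6\sqrt q)$. For $x\in[2u,3u]$, let $\mathbb P_x$ give arm 0 mean $1/2-x$. By Kolmogorov's inequality, $\max_{n\le M}|Y_n-xn|\le6q$ with $\mathbb P_x$-probability at least $3/4$. In that case

$$Y_{q^2}\le\tfrac12q^{3/2}+6q<q^{3/2},\qquad Y_M\ge12q^{3/2}-6q\ge\sqrt{qM}.$$

So $\mathbb P_x(E)\ge3/4$.

The walk has steps $\pm1/2$, so on $E$ we have $0\le Y_\sigma\le\sqrt{q\sigma}+1/2\le7q^{3/2}$. This gives $2Y_\sigma^2/\sigma\le2q+1$ and $8x^3Y_\sigma\le7$. On $E$, the likelihood ratio $\Lambda_x=d\mathbb P_x/d\mathbb P$ of the first $\sigma$ rewards therefore satisfies

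$$\begin{aligned}\ln\Lambda_x&=\frac\sigma2\ln(1-4x^2)+Y_\sigma\ln\frac{1+2x}{1-2x}\\&\le-2\sigma x^2+(4x+8x^3)Y_\sigma\\&\le2q+8-2\sigma(x-Y_\sigma/\sigma)^2.\end{aligned}$$

Average over $x$ and bound the Gaussian integral using $\sigma\ge q^2$:

$$\frac34\le\mathbb E\Big[\mathbb 1_E\,\frac1u\int_{2u}^{3u}\Lambda_x\,dx\Big]\le\mathbb P(E)\,\frac{8e^{2q+8}}{\sqrt q}.$$

Thus $R_T\gtrsim Te^{-2q}/q\gtrsim Te^{-2\ell}/(1+\ell)$. $\square$

### Proof of Lemma 2

Use the deterministic instance above with $\gamma=\max(\alpha_a,\alpha)$ and $p=N$. Both parties rank the suboptimal arms by their counts, fewest pulls first. Since $k\ge2$, every menu contains a least-pulled suboptimal arm, and no more-pulled suboptimal arm is chosen. So the suboptimal counts always differ by at most one.

We may suppose arm 0 is pulled more than $T/2$ times. At its last pull every arm has been tried, since otherwise an untried arm would be shown and chosen. If $\gamma=\alpha$, then (10) applies to another arm in the menu. If $\gamma=\alpha_a$, it applies to an omitted arm, which exists because $k<N$.

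Every suboptimal arm thus has at least $\max\{1,T/(8N)-1\}\ge T/(16N)$ pulls. Regret is at least $\Delta T/32$. $\square$

### Proof of Lemma 3

(a) Different rounds give different pairs $(I_t,n_{I_t,t})$. For any $\epsilon>0$, Hoeffding's inequality therefore gives

$$\mathbb E\sum_{t\in A}e_t\le m\epsilon+\sum_i\sum_{n\ge1}\mathbb E(\bar X_{i,n}-\mu_i-\epsilon)_+\le m\epsilon+N\int_\epsilon^\infty\sum_{n\ge1}e^{-2nx^2}dx\le m\epsilon+\frac N{2\epsilon}.$$

Take $\epsilon=\sqrt{N/(2m)}$.

(b) Let $H_i=\sup_n\,n(\mu_i-\bar X_{i,n}-\epsilon)_+$. Since $v_i\le\nu_i$, the sum is at most $m\epsilon+\sum_iH_i$. By Hoeffding's lemma, $\exp(8\epsilon n(\mu_i-\bar X_{i,n}-\epsilon))$ is a supermartingale in $n$. Ville's maximal inequality gives $\mathbb P(H_i>x)\le e^{-8\epsilon x}$, so $\mathbb EH_i\le1/(8\epsilon)$. Take $\epsilon=\sqrt{N/(8m)}$.

(c) This argument is standard (Lattimore & Szepesvári, 2020, Chapter 10). For $y\ge p$ we have $\partial_y\mathrm{kl}(p,y)\ge4(y-p)$. Hence $\mathrm{kl}(p,\mu_0)\ge\mathrm{kl}(p,\mu_0-\epsilon)+2\epsilon^2$ whenever $p\le\mu_0-\epsilon$.

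So the event implies that, for some $n$, $\bar X_{0,n}<\mu_0$ and $n\,\mathrm{kl}(\bar X_{0,n},\mu_0)>f+2n\epsilon^2$. By the Chernoff–Hoeffding bound, this has probability at most $\sum_ne^{-f-2n\epsilon^2}\le e^{-f}/(2\epsilon^2)$. $\square$

### Proof of Lemma 4

We first strengthen Hoeffding's lemma. With $c=2^{-15}$,

$$\ln\mathbb Ee^{\lambda(\mu-X)}\le\lambda^2/8-c\lambda^4\qquad(0\le\lambda\le5).\tag{11}$$

By convexity, the left side is at most $\varphi(\lambda)=\ln(1-p+pe^\lambda)-p\lambda$, where $p=1-\mu$. The cases $p\in\{0,1\}$ are trivial. Otherwise let $\theta=\ln\frac p{1-p}$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=\frac14-\frac14\tanh^2\frac{s+\theta}2$, so

$$\frac{\lambda^2}8-\varphi(\lambda)=\frac14\int_0^\lambda(\lambda-s)\tanh^2\frac{s+\theta}2\,ds.$$

The set of $s\in[0,\lambda/2]$ with $|s+\theta|\ge\lambda/8$ has measure at least $\lambda/4$. On it the integrand is at least $(\lambda/2)(\lambda/32)^2$. This proves (11).

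Since $\zeta\le1$, we may assume $\ell\ge1$. Put $Y_n=n(\mu-\bar X_n)$. We must bound $\mathbb E\sup_n(Y_n-\sqrt{\ell n})_+/n$. Because $Y_n\le n$, only $n\ge\ell$ matter.

Split this range into blocks $[M,2M)$ with $M=2^j\ell$, $j\ge0$. Fix a block and let $u=\sqrt{\ell/M}\le1$. By (11),

$$W_n=\frac1{3u}\int_{2u}^{5u}\exp\big(\lambda Y_n-n\lambda^2/8+cn\lambda^4\big)\,d\lambda$$

is a nonnegative supermartingale with $W_0=1$.

Suppose $Y_n\ge\sqrt{\ell n}+x$ for some $x\ge0$ and some $n$ in the block. Let $\lambda_n=4\sqrt{\ell/n}$. The interval $[\lambda_n,\lambda_n+M^{-1/2}]$ lies inside $[2u,5u]$. On it, $cn\lambda^4\ge16c\ell^2/M$ and

$$\lambda Y_n-\frac{n\lambda^2}8\ge\lambda x+2\ell-\frac n8(\lambda-\lambda_n)^2\ge2ux+2\ell-\frac14.$$

Hence $W_n\ge\frac1{4\sqrt\ell}\exp(2\ell+2ux+16c\ell^2/M)$. Ville's inequality gives

$$\mathbb P\Big(\max_{M\le n<2M}(Y_n-\sqrt{\ell n})\ge x\Big)\le4\sqrt\ell\,\exp(-2\ell-2ux-16c\ell^2/M).$$

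Integrate over $x\ge0$, divide by $M$, and sum over the blocks. With $y_j=\ell/\sqrt{2^j\ell}$, this yields

$$\zeta(\ell)\le\frac{2e^{-2\ell}}\ell\sum_{j\ge0}y_je^{-16cy_j^2}.$$

The $y_j$ form a geometric sequence with ratio $2^{-1/2}$, and $ye^{-16cy^2}\lesssim\min(y,1/y)$. So the sum is bounded by an absolute constant. $\square$
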